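# Exponential Least 2-Norm Paths for Unweighted Shortest Path and Matching Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior dual least 2-norm (IDLN) algorithm follows the solution of a quadratically perturbed linear program while the perturbation parameter $\epsilon$ is lowered. We show that this path can have $2^{\Omega(n)}$ pieces for the shortest path problem in a simple undirected graph with $n$ edges of unit length. It can have $2^{\Omega(N)}$ pieces for an $N\times N$ assignment problem with costs 0 and 1. In both classes it is NP-complete to decide whether a given variable is ever positive below a given value of $\epsilon$. For fixed $\eta>0$ and small $\gamma$, we obtain problems of size $O(\log(1/\gamma))$ on which IDLN, with full Newton steps, feasible iterates and barrier parameters at most $\gamma$, needs $\gamma^{-1/2+\eta}$ iterations to reduce $\epsilon$ from three times its exactness threshold to that threshold. The exponent $1/2$ is best possible.

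## 1 Introduction

Suppose that the linear program

$$\min_x\ cx\quad s.t.\quad Ax=b,\ x\ge0 \tag{1}$$

in $n$ variables is solvable, and let $x(\epsilon)$ be the solution of

$$\min_x\ cx+\frac\epsilon2xx\quad s.t.\quad Ax=b,\ x\ge0. \tag{2}$$

For all $\epsilon$ up to a threshold $\bar\epsilon>0$, the point $x(\epsilon)$ is the least 2-norm solution $\bar x$ of (1) [Mangasarian & Meyer, 1979]. We always take $\bar\epsilon$ to be the largest such threshold. The function $y(\epsilon):=\epsilon x(\epsilon)$ is piecewise affine, and we call it the *least 2-norm path*.

Because $\bar\epsilon$ is unknown, the IDLN algorithm [Setiono, 1990] lowers $\epsilon$ as it runs. It takes one Newton step per update on the dual of (2), with a logarithmic barrier of weight $\gamma$. Lemma 13 of that report permits a relative decrease of $\epsilon$ of only $O(\gamma)$ per step. The linear rate in its Theorem 16 applies only after $\epsilon$ has reached $\bar\epsilon$. We ask how far the restriction on $\epsilon$ can be relaxed, and whether it disappears for linear programs with the simplest possible data.

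Exponentially complex solution paths are known for support vector machines [Gärtner et al, 2012], for the Lasso [Mairal & Yu, 2012] and for traffic equilibria with varying demand [Klimm & Warode, 2019]. The last of these results is the closest to ours. Central paths can also require exponentially many steps [Allamigeon et al, 2018, 2022]. All these constructions use coefficients spread over at least an exponential range. Problem (2) has been studied on graphs by [Essid & Solomon, 2018]. For assignment problems, [González-Sanz et al, 2025] showed that the support of $x(\epsilon)$ need not shrink monotonically once $N\ge5$.

There are reasons to expect good behavior from network problems with 0/1 data. A shortest path or assignment problem with cost $c+\lambda c'$, where $c,c'\in\{0,1\}^n$ and $\lambda\ge0$, has a value function with at most $n+1$ pieces, since its slopes are integers between $0$ and $n$. The ordinary central path of a network problem can be traversed in a number of steps polynomial in $n$ [Vavasis & Ye, 1996].

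We show that the least 2-norm path has no such protection. In an unweighted shortest path problem, or an assignment problem with 0/1 costs, one coordinate of the path can trace the positive part of any function computed by additions, subtractions, halvings and absolute values, up to scaling and reparametrization. This gives exponentially many pieces and an NP-completeness result. To our knowledge these are the first superpolynomial bounds for the least 2-norm path of network problems with bounded integer data.

The simulation can be made nearly lossless, and this answers the question about IDLN. At a fixed barrier parameter, the permitted decrease $O(\gamma)$ can be raised to order $\sqrt\gamma$. No smaller power of $\gamma$ is possible if full Newton steps are taken and the iterates remain feasible, even on unweighted graphs with $O(\log(1/\gamma))$ edges. The exponent $1/2$ is familiar from the approximation of general regularization paths [Giesen et al, 2012, Mairal & Yu, 2012]. What is new is that problems this small, with these data, force it.

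Several ingredients are classical. The reading of quadratic network programs as resistors and diodes goes back to [Dennis, 1959]. Bridge rectifiers and balanced bridges are standard circuit elements. Iterating a tent map is a familiar way to produce many linear pieces [Telgarsky, 2016]. Our decision problem is modeled on those of [Disser & Skutella, 2019].

Section 2 fixes the problem classes and the iteration. Section 3 contains the construction. Section 4 applies it to the path and Section 5 to IDLN. A summary follows in Section 6.

## 2 The Least 2-Norm Path and the IDLN Iteration

We write $\mathbf 1$ for a vector of ones and $(\cdot)_+$ for the componentwise positive part. Two classes of programs (1) will be used.

- An **unweighted shortest path problem** is given by a connected simple undirected graph with distinct nodes $s,t$. Each edge gives two opposite arcs, $c=\mathbf 1$, and $Ax=b$ says that $x$ is a unit flow from $s$ to $t$. Its *size* is the number of edges.
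- A **matching problem** is given by a bipartite graph with $N$ row nodes and $N$ column nodes. The variable is a doubly stochastic $N\times N$ matrix. The cost is 0 on edges and 1 on nonedges. Its *size* is $N$.

In each case one redundant equation is dropped, so that $A$ has full row rank. Both classes have totally unimodular matrices and strictly positive feasible points. The first also has a nonempty bounded dual feasible region, as assumed in [Setiono, 1990].

The following facts are standard.

**Lemma 1**

1. *We have $y=y(\epsilon)$ if and only if $Ay=\epsilon b$ and $y=(A^Tu-c)_+$ for some $u$.*
2. *The values of $\epsilon$ at which $y(\epsilon)$ has a given support form an interval on which $y$ is affine. Hence the path has at most $2^n$ pieces.*
3. *If $x(\epsilon')$ solves (1), then $x(\epsilon)=x(\epsilon')$ for $0<\epsilon\le\epsilon'$.*

**Proof**
Part 1 restates the optimality conditions of (2). For a fixed support these conditions are linear equations and inequalities in $(\epsilon,y,u)$. Convexity and the uniqueness of $y(\epsilon)$ then give Part 2. For Part 3, the objective of (2) at $\epsilon$ is a convex combination of $cx$ and the objective at $\epsilon'$. □

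IDLN applies Newton's method to

$$F(u,v):=\frac12\|A^Tu+v-c\|^2-\epsilon bu-\gamma\sum_j\log v_j .$$

Given $v^i>0$ and parameters $\epsilon^i,\gamma^i>0$, put $V^i:=\mathrm{diag}(v^i)$. The full Newton step is the unique solution of

$$\begin{aligned}
y^{i+1}&=A^Tu^{i+1}+v^{i+1}-c, & Ay^{i+1}&=\epsilon^ib,\\
v^{i+1}&=V^i(\mathbf 1+d^i), & V^iy^{i+1}&=\gamma^i(\mathbf 1-d^i).
\end{aligned}\tag{3}$$

The primal iterate is $x^{i+1}=y^{i+1}/\epsilon^i$. We call a sequence of steps (3) a *feasible run* if every $v^i$ is positive and every $x^{i+1}$ is nonnegative. The starting point and the parameters may be chosen with full knowledge of the problem. The runs analyzed in Theorems 14 and 16 of [Setiono, 1990] are of this kind.

## 3 Construction of the Examples

We shall make an electrical network evaluate a circuit. The difficulty is that each gate draws current from its inputs and so disturbs earlier gates. With bounded conductances this effect cannot be made negligible. We therefore design the gates so that the current drawn from an input is exactly a constant multiple of that input.

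**Definition 2** *A circuit has two input wires $X,R$, with signals $\phi_X=\tau\in[0,1/4]$ and $\phi_R=1$. Every other wire is created by a gate that reads earlier wires. There are three kinds of gates, with coefficients $a,a'\in(0,1)$:*

$$\begin{array}{ll}
\text{copy:}&\phi_z=a\phi_w,\\
\text{rectifier:}&\phi_z=a|\phi_w|,\\
\text{mixer:}&\phi_z=a\phi_w-a'\phi_{w'},\quad \phi_{z'}=a'\phi_w+a\phi_{w'}\qquad(w\ne w').
\end{array}$$

*Each term on the right is a link from a wire read to a wire created. Its weight is the coefficient $a$ or $a'$. The link from $w'$ to $z$ in a mixer is called negative.*

*We require that each wire be read by at most two gates, that no rectifier read the output of a rectifier, and that for every wire $z$*

$$g_z:=1-\sum_{\text{links into }z}a-\sum_{\text{links out of }z}a(1-a)>0, \tag{4}$$

*where $a$ denotes the weight of the link.*

Throughout this section $S$ is the number of wires, all coefficients are multiples of $1/q$ for an integer $q\ge2$, and $Q:=q^2$. Thus each $g_z$ is a multiple of $1/Q$, and each wire meets at most six links. By (4) and induction, $|\phi_z|\le1$.

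Suppose that nodes $\xi,\zeta$ have potentials $P_\xi,P_\zeta$. A *resistor* of conductance $a$ carries the current $a(P_\xi-P_\zeta)$ from $\xi$ to $\zeta$. A *diode* $\xi\to\zeta$ of conductance $a$ carries $a(P_\xi-P_\zeta)_+$.

The *network of a circuit* has two nodes $z^+,z^-$ for each wire $z$. A link of weight $a$ from $w$ to $z$ contributes the following elements, each of conductance $a$:

- for a rectifier, the diodes $w^+\to z^+$, $w^-\to z^+$, $z^-\to w^+$ and $z^-\to w^-$;
- for a negative link, the resistors $w^+z^-$ and $w^-z^+$;
- for any other link, the resistors $w^+z^+$ and $w^-z^-$.

**Lemma 3** *Give $z^\pm$ the potential $\pm\phi_z$. Then the net current leaving $z^\pm$ is*

$$\pm(I_z-g_z\phi_z), \tag{5}$$

*where $I_X=\tau$, $I_R=1$, and $I_z=0$ for all other wires.*

**Proof**
Exchanging all superscripts and reversing all diodes preserves the network. It is therefore enough to consider the nodes with superscript $+$.

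Consider first the gate that creates $z$. For a copy or a mixer, the current leaving $z^+$ through the incoming links is $(\sum a-1)\phi_z$, where the sum is over those links. For a rectifier it is

$$-a(\phi_w-\phi_z)_+-a(-\phi_w-\phi_z)_+=-a(|\phi_w|-\phi_z)=(a-1)\phi_z ,$$

which has the same form.

Consider next a gate that reads $w$. A copy draws $a(1-a)\phi_w$ from $w^+$. A rectifier draws

$$a(\phi_w-\phi_z)_+-a(-\phi_z-\phi_w)_+=a(1-a)\phi_w .$$

In a mixer the cross terms cancel, and the currents drawn from $w^+$ and $w'^+$ are

$$\begin{aligned}
a(\phi_w-\phi_z)+a'(\phi_w-\phi_{z'})&=[a(1-a)+a'(1-a')]\phi_w,\\
a'(\phi_{w'}+\phi_z)+a(\phi_{w'}-\phi_{z'})&=[a(1-a)+a'(1-a')]\phi_{w'} .
\end{aligned}$$

Adding these contributions and using (4) gives $-g_z\phi_z$ for a wire created by a gate, and $(1-g_z)\phi_z$ for an input wire. □

**Definition 4** *A linear program realizes a circuit with gain $\delta>0$ if there is a continuous, strictly increasing function $\tau\mapsto\epsilon_\tau$ on $[0,1/4]$ with the following properties.*

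1. *$\epsilon_0=\bar\epsilon$ and $\epsilon_{1/4}\le3\bar\epsilon$.*
2. *For each wire $w$ read by a rectifier there is an index $j$ such that, for all $\tau$,*

$$y_j(\epsilon_\tau)=\delta_j(\tau)\,(\phi_w(\tau))_+\qquad\text{with }\delta_j(\tau)\ge\delta .$$

In the next two lemmas the gain and the implied constants depend only on $q$. For fixed $q$, the problem, the indices $j$ and the rational number $\epsilon_{1/4}$ are computable in polynomial time.

**Lemma 5** *Every circuit is realized by an unweighted shortest path problem of size $O(S)$ with $\bar\epsilon=O(S)$.*

**Proof**
We first superimpose a steady flow that fixes the direction of the current in every resistor. We then replace all elements by bundles of paths.

1. *Orientation.* Assign each wire a color $\beta_z\in\{-1,0,1\}$. The inputs get color 0, and the output of a rectifier gets the color of its input. Every other wire gets a color different from those of the wires read by its gate. Put
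$$P_{z^\pm}:=3\beta_z\pm\phi_z .$$
The diode currents are the same as in Lemma 3. Across each resistor, the potential falls by at least 1 from the higher color to the lower. We may therefore replace the resistor by a diode in that direction. The net current leaving $z^\pm$ is now
$$B_z\pm(I_z-g_z\phi_z),$$
where $B_z$ is the sum of $3a(\beta_z-\beta_w)$ over the links joining $z$ to other wires $w$. Note that $|B_z|\le36$.

2. *Source and sink.* Let $H:=80Q$, and add nodes $s,t$ with $P_s=H$ and $P_t=-H$. For $\xi=z^\pm$ put $E_\xi:=B_z+3g_z\beta_z$, increased by 1 at $R^+$ and decreased by 1 at $R^-$. Add diodes $s\to\xi$ and $\xi\to t$ with conductances
$$g'_\xi:=\tfrac12(g_z+E_\xi/H),\qquad g''_\xi:=\tfrac12(g_z-E_\xi/H).$$
Since $|E_\xi|\le40$, both conductances lie in $[1/(4Q),1]$. The net current leaving $\xi$ through these two diodes is $g_zP_\xi-E_\xi$. Current is now conserved at every $z^\pm$, except for a net outflow $\pm\tau$ at $X^\pm$.

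   Let $\theta:=H-2\tau$. Add two *special* arcs $s\to X^+$ and $X^-\to t$ of conductance 1. For an arc $e=(\xi,\zeta)$ define
$$D_e:=\begin{cases}P_\xi-P_\zeta&\text{if }e\text{ is a diode},\\ P_\xi-P_\zeta-\theta&\text{if }e\text{ is special}.\end{cases}$$
Then $D_e\ge-2$ for all arcs, and $D_e=\tau$ for the special ones. If $g_e$ denotes the conductance of $e$, the numbers $g_e(D_e)_+$ form an $s$–$t$ flow of value $\Phi+\tau$, where
$$\Phi:=\sum_\xi g'_\xi(H-P_\xi).$$
The number $\Phi$ does not depend on $\tau$. Indeed $g'_{z^+}=g'_{z^-}$ for $z\ne R$, and $\phi_R$ is constant. Also $1\le\Phi\le2S(H+4)$.

3. *Removal of the weights.* Define heights by $\lambda_s=0$, $\lambda_t=20$ and
$$\lambda_{z^\pm}:=\begin{cases}10-6\beta_z\pm2&\text{if }z\text{ is the output of a rectifier},\\ 10-6\beta_z&\text{otherwise}.\end{cases}$$
Along every arc $e=(\xi,\zeta)$ the height rises by at least 2. Let $\ell_e:=\lambda_\zeta-\lambda_\xi$, increased by 1 if $e$ is special. All conductances are multiples of $1/M$, where $M:=2HQ$. Replace $e$ by $Mg_e\ell_e$ internally disjoint undirected paths with $\ell_e$ edges each. The result is a connected simple graph with $O(S)$ edges.

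   Put $u_\xi:=P_\xi/\theta-\lambda_\xi$, and interpolate linearly along each path. On an edge of a path replacing $e$, the potential $u$ falls by
$$1+\frac{D_e}{\theta\ell_e}>0 .$$
Hence $y:=(A^Tu-\mathbf 1)_+$ equals $(D_e)_+/(\theta\ell_e)$ in the forward direction and zero in the backward direction. The whole bundle carries $Mg_e(D_e)_+/\theta$. By Step 2 and Lemma 1, $y=y(\epsilon_\tau)$ for
$$\epsilon_\tau:=\frac{M(\Phi+\tau)}{H-2\tau}.$$
This function is strictly increasing, and $\epsilon_{1/4}\le3\epsilon_0=O(S)$.

4. *Threshold and gain.* Interpolate the heights along the paths too. The height changes by 1 along each edge, except on the special paths, where it changes by $10/11$. Thus the distance from $s$ to $t$ is 20, and our flow is optimal for (1) exactly when the special paths are unused. This happens only for $\tau=0$, so $\epsilon_0=\bar\epsilon$ by Lemma 1.

   Finally, let a rectifier with coefficient $a$ read $w$ and create $z$. Each forward arc on a path replacing $w^+\to z^+$ carries $(1-a)(\phi_w)_+/(2\theta)$. The gain is therefore at least $1/(2qH)$. □

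**Lemma 6** *Every circuit is realized by a matching problem of size $O(S)$ whose bipartite graph has bounded degree. Moreover $0.49\le\epsilon_\tau\le1.01$ for all $\tau$.*

**Proof**
We first pass to a digraph with unit conductances and then encode its flow in a doubly stochastic matrix.

1. *The digraph.* Start from the network of Lemma 3. Replace each diode of conductance $a$ by $Qa$ directed paths of length $Q$. Replace each resistor of conductance $a$ by $Qa$ paths of length $Q$ with arcs in both directions. Join $z^+$ to $z^-$ by $Qg_z$ two-way paths of length $2Q$. All paths are internally disjoint.

   Put $P_{z^\pm}:=\pm\phi_z$ and interpolate along the paths. Give each arc $e=(\xi,\zeta)$ the flow $f_e:=(P_\xi-P_\zeta)_+\le1/2$. The paths from $z^+$ to $z^-$ carry a net flow of $g_z\phi_z$. By (5), the net outflow is $\pm\tau$ at $X^\pm$, $\pm1$ at $R^\pm$, and zero elsewhere. The outdegree $d^+_\xi$ and the indegree $d^-_\xi$ of each node are at most $13Q$.

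2. *The bipartite graph.* Let $h:=64Q\ge256$, and represent each node $\xi$ by $h$ rows. For each arc $e=(\xi,\zeta)$ add a set $J_e$ of $h$ columns, a set $K_e$ of $h-2$ rows, and one column $j_e$. The table lists the edges and the entry of a matrix $x$ on each of them.

   | Edges | Entry |
   |---|---|
   | a perfect matching between the rows of $\xi$ and $J_e$ | $(2+f_e)/h$ |
   | all pairs in $K_e\times J_e$ | $\frac1h\left(1-\frac{f_e}{h-2}\right)$ |
   | each row of $K_e$ with $j_e$ | $f_e/(h-2)$ |
   | each row of $\zeta$ with $j_e$ | $(1-f_e)/h$ |

   For each node $\xi$ add $h-2d^+_\xi-d^-_\xi-k_\xi$ *padding* columns. Here $k_\xi=1$ at $R^+$ and $X^+$, $k_\xi=-1$ at $R^-$, and $k_\xi=0$ elsewhere. Join each padding column to all rows of $\xi$, with entries $1/h$.

   Finally add rows $i_1,i_2$ and columns $j_1,j_2,j_3$, with the following edges.

   | Edges | Entry |
   |---|---|
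   | each row of $X^-$ with $j_1$ | $\tau/h$ |
   | each row of $X^+$ with $j_2$ | $(1-\tau)/h$ |
   | $(i_1,j_1)$ and $(i_2,j_3)$ | $1-\tau$ |
   | $(i_2,j_2)$ | $\tau$ |

   Give the nonedge $(i_1,j_3)$ the entry $\tau$, and all other nonedges the entry 0.

   The rows representing nodes sum to 1 by the flow balance in Step 1. All other rows and all columns sum to 1 directly from their listed entries. Hence $x$ is square and doubly stochastic. Its order is $O(S)$, and all degrees are at most $2h$.

3. *Optimality on the edges.* By Lemma 1 it suffices to find numbers $\pi$ on the rows and columns such that
$$x_{ij}=(\pi_i+\pi_j-c_{ij}/\epsilon_\tau)_+. \tag{6}$$
Let
$$r:=\frac2h+\frac1{h(h-2)}+\frac1{h-2}\le\frac{3.02}h .$$
Give the rows of $\xi$ the value $rP_\xi$, and its padding columns the value $1/h-rP_\xi$. For $e=(\xi,\zeta)$, give the members of $J_e$, the members of $K_e$, and $j_e$ the respective values
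$$\frac{2+f_e}h-rP_\xi,\qquad rP_\xi-\frac{1+f_e}h-\frac{f_e}{h(h-2)},\qquad \frac{1-f_e}h-rP_\zeta .$$
These choices give (6) on the padding edges and on the first, second and fourth lines of the first table. On the third line,
$$\pi_i+\pi_{j_e}=r(P_\xi-P_\zeta-f_e)+\frac{f_e}{h-2}.$$
This equals $f_e/(h-2)$ when $f_e>0$ and is nonpositive otherwise, as required. On the remaining edges (6) holds with
$$\pi_{j_1}=\frac\tau h+r\tau,\qquad \pi_{j_2}=\frac{1-\tau}h-r\tau,$$
$$\pi_{i_1}=1-\tau-\pi_{j_1},\qquad \pi_{i_2}=\tau-\pi_{j_2},\qquad \pi_{j_3}=1-2\tau+\pi_{j_2}.$$

4. *Optimality on the nonedges.* Define $\epsilon_\tau$ by
$$\frac1{\epsilon_\tau}:=\pi_{i_1}+\pi_{j_3}-\tau=2+\frac1h-\Big(4+\frac2h+2r\Big)\tau .$$
This function $\epsilon_\tau$ is strictly increasing and lies in $[0.49,1.01]$. Equation (6) holds at $(i_1,j_3)$ by definition.

   Apart from those of $i_1,i_2,j_3$, all values $\pi$ have modulus at most $6/h<1/40$. Therefore, for every row $i\ne i_1$ and every column $j\ne j_3$, both $\pi_{i_1}-\pi_i$ and $\pi_{j_3}-\pi_j$ are at least $1-2\tau-1/20\ge\tau$. It follows that $\pi_i+\pi_j\le1/\epsilon_\tau$ on all other nonedges. Thus $x=x(\epsilon_\tau)$.

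The cost of $x$ is $\tau$, so $\epsilon_0=\bar\epsilon$. If $e$ lies on a path replacing the rectifier diode $w^+\to z^+$, then each entry between $K_e$ and $j_e$ equals $(1-a)(\phi_w)_+/(Q(h-2))$. This gives a gain depending only on $q$. □

## 4 Complexity of the Path

Let $T(\rho):=2|\rho|-1$, and let $T^k$ be its $k$-th iterate. On $[0,1/4]$ we have $T^3(\tau)=1-8\tau$. By induction on $K$, the function $T^{K+3}$ is affine between consecutive points $\tau_l:=l\,2^{-K-2}$, and

$$T^{K+3}(\tau_l)=(-1)^l,\qquad l=0,1,\dots,2^K. \tag{7}$$

The next lemma produces these oscillations with an amplitude that is little more than halved at each doubling.

**Lemma 7** *Fix a rational $\sigma\in[4/5,1)$. There are constants $C,\omega>0$ with the following property. For every $K\ge1$, each of the two classes contains a problem of size at most $CK$, with $\bar\epsilon\le CK$, for which there are an index $j$ and values*

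$$\bar\epsilon=\epsilon_{(0)}<\epsilon_{(1)}<\dots<\epsilon_{(2^K)}\le3\bar\epsilon$$

*such that*

$$y_j(\epsilon_{(l)})\ge\omega(\sigma^2/2)^K\ \text{ for even }l,\qquad y_j(\epsilon_{(l)})=0\ \text{ for odd }l. \tag{8}$$

**Proof**
Put $a':=(1-\sigma)^2/2$. We identify wires with their signals. Let $R_0:=R$, and create $V_0:=(2a'/\sigma^2)X$ by a copy. For $k=0,\dots,K+2$, use a rectifier, a mixer and a copy to create

$$W_k:=\sigma|V_k|,\qquad V_{k+1}:=\sigma W_k-a'R_k,\qquad R_{k+1}:=\frac{\sigma^2}2R_k .$$

The second output of each mixer is left unread. A last rectifier with coefficient $\sigma$ reads $V_{K+3}$.

We check (4). For $X$ we have $g\ge3/4$. For $V_k$, $W_k$ and the unread outputs,

$$g\ge1-\sigma-\sigma(1-\sigma)-a'=a'>0 .$$

For $R_k$,

$$g\ge(1-\sigma^2/2)^2-\sigma(1-\sigma)-a'\ge\tfrac14-(1-\sigma)>0 .$$

Thus we have a circuit with $O(K)$ wires, whose common denominator $q$ depends only on $\sigma$. Induction gives

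$$V_k=\frac{2a'}{\sigma^2}\Big(\frac{\sigma^2}2\Big)^kT^k(\tau).$$

Apply Lemma 5 or Lemma 6, put $\epsilon_{(l)}:=\epsilon_{\tau_l}$, and use (7). □

**Theorem 8** *The largest number of pieces of the least 2-norm path over unweighted shortest path problems with at most $n$ edges is $2^{\Theta(n)}$. For matching problems of size at most $N$ it is $2^{\Omega(N)}$, even on bipartite graphs of bounded degree. In both cases a single variable can enter and leave the support exponentially often while $\epsilon$ stays in $[\bar\epsilon,3\bar\epsilon]$.*

**Proof**
Take $\sigma=4/5$ in Lemma 7. By (8), $y_j$ has at least $2^K$ affine pieces. The upper bound for graphs is Part 2 of Lemma 1. □

**Remark 9** *For a shortest path problem, $y(\epsilon)$ minimizes $\sum_e(y_e+y_e^2/2)$ over flows of value $\epsilon$. It is the traffic equilibrium for demand $\epsilon$ when every arc has travel time $1+y_e$. The exponential behavior found by [Klimm & Warode, 2019] therefore occurs even when all roads are identical and two-way.*

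The construction is not limited to regular oscillations. By a *program* we mean a sequence of instructions starting from two registers that hold $\tau$ and 1. Each instruction fills a new register with a copy, one half, or the absolute value of a register, or with the sum or difference of two distinct registers.

**Theorem 10** *The following hold in each of the two classes.*

1. *If a program with $L$ instructions computes $f(\tau)$, then there is a problem of size $O(L^2)$ with a variable $j$ and a parametrization $\epsilon_\tau$ as in Part 1 of Definition 4 such that $y_j(\epsilon_\tau)=\delta(\tau)(f(\tau))_+$ on $[0,1/4]$, where $\delta(\tau)>0$.*
2. *Given a problem, an index $j$ and a rational $\epsilon'>0$, it is NP-complete to decide whether $x_j(\epsilon)>0$ for some $\epsilon\in(0,\epsilon']$.*

**Proof**

1. Append an instruction that takes the absolute value of the result. Simulate each instruction by two rounds of gates. In each round, copy every register with coefficient $1/8$. In the second round also apply one more gate to the operands: a copy with coefficient $1/8$ or $1/16$, a rectifier with coefficient $1/8$, or a mixer with $a=a'=1/8$.

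   After each round all registers are represented at a common positive scale. Each wire is read at most twice, rectifiers read only outputs of copies, and $g_z\ge1-2/8-4/8>0$. We obtain a circuit with $q=16$ and $O(L^2)$ wires, whose last rectifier reads a positive multiple of $f$. Now apply Lemma 5 or Lemma 6.

2. A support containing $j$ is a certificate, because for a fixed support the conditions in Lemma 1 can be tested by linear programming.

   For hardness, take a 3-SAT formula with $K$ variables. Represent its $k$-th variable by $\rho_k:=T^{k+2}(\tau)$, and the negation of that variable by $-\rho_k$. Let $f(\tau)$ be the minimum over the clauses of the largest literal in the clause. Maxima and minima of two numbers are given by $(\rho+\rho'\pm|\rho-\rho'|)/2$, so $f$ has a program of linear length.

   If $f(\tau)>0$, declaring the $k$-th variable true when $\rho_k>0$ satisfies the formula. Conversely, every pattern of strict signs occurs. Choose $\rho_K=\pm1/2$ and then $\rho_k=\pm(1+\rho_{k+1})/2$ with the desired signs, and solve $\rho_1=1-8\tau$. Hence the formula is satisfiable exactly when $f$ is positive somewhere on $[0,1/4]$. Apply Part 1 with $\epsilon':=\epsilon_{1/4}$, and recall that $x(\epsilon)$ is constant on $(0,\epsilon_0]$. □

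## 5 Lower Bound for IDLN

For $\Delta>0$ define the neighborhood

$$\mathcal N(\Delta):=\{(\epsilon,y,u,v)\mid \epsilon>0,\ Ay=\epsilon b,\ y=A^Tu+v-c,\ y\ge0,\ v\ge0,\ yv\le\Delta\}.$$

It bounds the complementarity gap and imposes no centrality condition. The first part of the next lemma is a special case of an error bound of [Mangasarian & De Leone, 1988].

**Lemma 11**

1. *Every point of $\mathcal N(\Delta)$ satisfies $\|y-y(\epsilon)\|\le\sqrt\Delta$.*
2. *In a feasible run with all $\gamma^i\le\gamma$, the points $(\epsilon^i,y^{i+1},u^{i+1},v^{i+1})$ lie in $\mathcal N(n\gamma)$. The segments joining consecutive points lie in $\mathcal N(2n\gamma)$.*

**Proof**

1. By Lemma 1 we can write $y^*:=y(\epsilon)=A^Tu^*+v^*-c$ with $v^*\ge0$ and $y^*v^*=0$. Since $A(y-y^*)=0$,
$$\|y-y^*\|^2=(y-y^*)(v-v^*)\le yv .$$

2. By (3) and feasibility, $-1<d^i_j\le1$. Hence
$$y^{i+1}_jv^{i+1}_j=\gamma^i\big(1-(d_j^i)^2\big)\le\gamma,\qquad y^{i+1}_jv^i_j\le2\gamma,\qquad y^i_jv^{i+1}_j\le2y^i_jv^i_j\le2\gamma ,$$
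the last for $i\ge1$. On a segment, $y_jv_j$ is a convex combination of such products. The other conditions defining $\mathcal N$ are convex. □

**Theorem 12** *Fix $\eta\in(0,1/2)$. The following hold in each of the two classes, with implied constants depending only on $\eta$.*

1. *For every sufficiently small $\Delta$ there is a problem of size $O(\log(1/\Delta))$ with this property. If a continuous curve in $\mathcal N(\Delta)$ consists of $k$ polynomial arcs of degree at most $D$, and $\epsilon$ takes both values $\bar\epsilon$ and $3\bar\epsilon$ on it, then*
$$kD\ge\Delta^{-1/2+\eta}.$$
2. *For every sufficiently small $\gamma$ there is a problem of size $O(\log(1/\gamma))$ on which every feasible run with $\epsilon^0\ge3\bar\epsilon$, $\epsilon^k\le\bar\epsilon$ and $\gamma^0,\dots,\gamma^k\le\gamma$ has*
$$k\ge\gamma^{-1/2+\eta}.$$

**Proof**

1. Choose a rational $\sigma\in[4/5,1)$ so close to 1 that $\nu:=\log_2(2/\sigma^2)$ satisfies $1/(2\nu)>1/2-\eta$. Take the problem of Lemma 7 with the largest $K$ for which
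$$\omega2^{-\nu K}>2\sqrt\Delta. \tag{9}$$
Follow the curve from a point where $\epsilon=\bar\epsilon$ to a point where $\epsilon=3\bar\epsilon$. It first reaches the values $\epsilon_{(0)},\dots,\epsilon_{(2^K)}$ in this order. By (8), (9) and Lemma 11, at these moments $y_j$ is alternately greater than $\sqrt\Delta$ and at most $\sqrt\Delta$.

   Thus $y_j$ has at least $2^K$ monotone pieces along the curve. Each polynomial arc supplies at most $D$ of them. For small $\Delta$, the maximality of $K$ gives
$$kD\ge2^K\ge\frac12\Big(\frac\omega{2\sqrt\Delta}\Big)^{1/\nu}\ge\Delta^{-1/2+\eta}.$$

2. Apply Part 1 with $\eta/2$ in place of $\eta$ and with $\Delta:=\gamma^{1-\eta}$. The problem has $n=O(\log^2(1/\gamma))$ variables, so $2n\gamma\le\Delta$ for small $\gamma$. By Lemma 11 the run gives a curve of $k$ segments in $\mathcal N(\Delta)$. Hence $k\ge\gamma^{-(1-\eta)^2/2}\ge\gamma^{-1/2+\eta}$. □

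Since the run may start anywhere, Theorem 12 does not rely on a poor initial point. Part 1 also applies to primal-dual and higher-order methods whose trajectories stay in $\mathcal N(\Delta)$.

A small barrier parameter need not be imposed at the outset, because the schedule can produce one. With $\epsilon^0=\gamma^0=1$, the updates in Theorem 16 of [Setiono, 1990] satisfy the hypotheses of the next result with $p=4$.

**Corollary 13** *Fix $p>2$. For every $K$ there is a shortest path problem with $O(K)$ edges, all of the same length $2^{-L}$ where $L=O(K)$, on which every feasible run satisfying*

$$\epsilon^0=1,\qquad \epsilon^i/4\le\epsilon^{i+1}\le\epsilon^i,\qquad \gamma^i\le(\epsilon^i)^p$$

*takes at least $2^K$ iterations before $\epsilon^i$ reaches the threshold. The implied constants may depend on $p$.*

**Proof**
Take the graph of Lemma 7 with $\sigma=4/5$, and let $\bar\epsilon\le CK$ be its threshold for unit lengths. Multiply $c$ by $\kappa:=2^{-L}$. Since $p>2$, we can choose $L=O(K)$ so that $3\kappa\bar\epsilon\le1$ and

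$$2n(12\bar\epsilon)^p\kappa^{p-2}<\tfrac14\omega^2(\sigma^2/2)^{2K}. \tag{10}$$

Suppose that the run reaches the new threshold $\kappa\bar\epsilon$. From the last index at which $\epsilon^i\ge3\kappa\bar\epsilon$ onward, we have $\gamma^i\le(12\kappa\bar\epsilon)^p$. Divide $\epsilon,y,u,v$ by $\kappa$ and $\gamma$ by $\kappa^2$. By (3), this part of the run becomes a feasible run for unit lengths, with barrier parameters at most $(12\bar\epsilon)^p\kappa^{p-2}$. By (10) and Lemma 11, the alternation argument of Theorem 12 applies and gives $2^K$ iterations. □

It remains to see that the exponent in Theorem 12 cannot be raised. The following estimate is a routine short-step calculation in the manner of [Roos & Vial, 1992], included for completeness. See [Tseng, 1993] for a convergence analysis of methods with both penalties.

**Proposition 14** *Let (1) be solvable, with $A$ of full row rank and a strictly positive feasible point. For any $\epsilon^0,\gamma>0$ there is a feasible run with $\gamma^i\equiv\gamma$ that reaches $\epsilon^k\le\epsilon^0/3$ with*

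$$k\le\left\lceil10\sqrt n+5\epsilon^0\|\bar x\|/\sqrt\gamma\,\right\rceil .$$

**Proof**
For $v>0$ and $V:=\mathrm{diag}(v)$, define $E(v,\epsilon)\ge0$ by

$$E(v,\epsilon)^2:=\min_{u,\ Ay=\epsilon b}\Big\{\|\mathbf 1-Vy/\gamma\|^2+\frac1\gamma\|y-A^Tu-v+c\|^2\Big\}.$$

The optimality conditions of this least squares problem at $(v^i,\epsilon^i)$ show that the minimizing $y$ is the vector $y^{i+1}$ of (3). Hence $\|d^i\|\le E(v^i,\epsilon^i)$.

Start at the minimizer of $F$, where $E=0$. If $E(v^i,\epsilon^i)\le1/2$, then step $i$ is feasible. Put

$$\epsilon^{i+1}:=(1-\vartheta_i)\epsilon^i,\qquad \vartheta_i:=\tfrac14\big(n+\|y^{i+1}\|^2/\gamma\big)^{-1/2}.$$

The trial point $u=u^{i+1}$, $y=(1-\vartheta_i)y^{i+1}$ and the identity $y^{i+1}_jv^{i+1}_j=\gamma(1-(d^i_j)^2)$ give

$$E(v^{i+1},\epsilon^{i+1})\le\|d^i\|^2+\vartheta_i\sqrt{n+\|y^{i+1}\|^2/\gamma}\le\tfrac12 .$$

So the run is feasible. Since $\|x(\epsilon)\|\le\|\bar x\|$ for all $\epsilon$, Lemma 11 gives $\|y^{i+1}\|\le\epsilon^0\|\bar x\|+\sqrt{n\gamma}$. Therefore

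$$1/\vartheta_i\le4\big(2\sqrt n+\epsilon^0\|\bar x\|/\sqrt\gamma\big),$$

and the bound follows from $4\ln3<5$. □

On the problems of Theorem 12 we have $\|\bar x\|\le\sqrt n$ and $\bar\epsilon=O(\log(1/\gamma))$. With $\epsilon^0=3\bar\epsilon$, Proposition 14 gives $\gamma^{-1/2}$ iterations up to a power of $\log(1/\gamma)$.

## 6 Summary

The least 2-norm path can have exponentially many pieces in unweighted shortest path and matching problems, and predicting whether it uses a given variable is NP-complete. For feasible runs of IDLN, the worst-case cost of lowering $\epsilon$ from $3\bar\epsilon$ to $\bar\epsilon$ with barrier parameters at most $\gamma$ has exponent exactly $1/2$ in $1/\gamma$, already on such problems of logarithmic size.

We have not optimized the bases of the exponentials, which are close to 1. For matching problems we have not proved an upper bound of $2^{O(N)}$. The iteration bounds do not cover methods that leave $\mathcal N(\Delta)$, such as the damped implementation of IDLN when its primal iterates have negative components. Nor do they cover schedules that keep $\gamma$ large until $\epsilon$ is below its threshold.
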